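# Minimizing Globally Kurdyka–Łojasiewicz Functions with Polynomial Residuals: A Complete Problem for UEOPL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a global Kurdyka–Łojasiewicz (KL) inequality, suitable descent methods converge linearly to a global minimizer. Their iteration bounds, however, are exponential in the encoding length of the KL constant. We determine the complexity of the underlying problem for the model $f=\frac1\delta\|F\|^\delta$, where $F$ is an explicitly given nondegenerate polynomial map. The problem is complete for the class Unique End of Potential Line (UEOPL), already for quadratic $F$. Its promise version remains complete when $f$ has a single critical point and satisfies a global KL inequality with any prescribed exponent. It also remains complete when $F$ is a cubic diffeomorphism of $\mathbb R^n$. A polynomial-time method for these problems would therefore solve P-matrix complementarity problems and simple stochastic games, and none exists under known cryptographic assumptions. To our knowledge, this is the first complete problem for UEOPL whose input contains no circuit.

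**Keywords** Nonconvex optimization · Kurdyka–Łojasiewicz functions · Nonlinear least squares · Polynomial diffeomorphisms · Total search problems

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac1\delta\|F(x)\|^\delta, \tag{1}$$
where $\delta>1$ is fixed and the data satisfy the following conditions.

**Assumption 1 (Basic assumptions).**

**(a)** $F:\mathbb R^n\to\mathbb R^n$ is a polynomial map of degree at most a fixed $d$. Its coefficients, a starting point $x^0$, and numbers $\sigma,\varepsilon\in(0,1]$ are rational and given in binary.

**(b)** For all $x,x'$ in $\mathcal L:=\{x:\|F(x)\|\le\|F(x^0)\|+1\}$,
$$\|F(x)-F(x')\|\ge\sigma\|x-x'\|. \tag{2}$$

The optimal value is then $0$, and the task is to find $x$ with $\|F(x)\|\le\varepsilon$.

Model (1) is a basic source of KL functions. Boumal, Criscitiello and Rebjock [6] showed that every smooth globally Polyak–Łojasiewicz function on $\mathbb R^n$ has a nonlinear least-squares form. Ahookhosh, Ghaderi, Kabgani and Rahimi [2] use powers of affine and quadratic residuals with nondegenerate Jacobians as their examples of KL exponent $\vartheta=1-1/\delta$. Their framework DEAL covers the methods satisfying
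$$f(x^{k+1})\le f(x^k)-\rho\|\nabla f(x^k)\|^\theta .$$
Under a global KL inequality with constant $\tau$ and with $\theta=1/\vartheta$, they obtain a bound of order $\tau^\theta\rho^{-1}\log(1/\varepsilon)$ on the number of iterations.

For (1), $\tau$ is of order $1/\sigma$, so this bound is exponential in the input length. When $F$ is affine, Gaussian elimination avoids this dependence, and the ellipsoid method avoids it for convex objectives. The question is whether a global KL inequality can replace convexity in this respect too.

Oracle lower bounds under KL conditions [14,15] do not answer this question, because they do not apply to algorithms that read the coefficients of $f$. For explicit objectives, Fearnley, Goldberg, Hollender and Savani proved that computing a KKT point is CLS-complete, first for circuits [7] and then for quadratic programs [8]. Ahmadi and Hall [1] proved that approximating critical points of polynomials is hard. None of these results imposes a global gradient inequality.

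The relevant class turns out to be UEOPL, introduced by Fearnley, Gordon, Mehta and Savani [9] for search problems with unique solutions. It contains the P-matrix linear complementarity problem and simple stochastic games, and it is hard under several cryptographic assumptions; see [4,5,13]. The complete problem found in [9] is a discrete contraction problem specified by circuits, and that paper asks for further complete problems.

### 1.1 Contribution

**(i) Exact complexity.** Problem (1), with a violation of (2) accepted as an answer, is UEOPL-complete for every $d\ge2$ (Theorems 3.1 and 5.1). For $d=1$ it is linear algebra.

**(ii) Completeness under the global KL property.** The promise version remains complete for quadratic $F$ when $f$ is globally KL and has one critical point. This holds for every exponent $\vartheta\in(0,1)$. For $\vartheta=1/2$ the objective is a quartic sum of squares with optimal value zero.

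**(iii) Polynomial diffeomorphisms.** The promise version also remains complete for cubic diffeomorphisms of $\mathbb R^n$, and for maps of fixed degree whose Jacobian has a uniformly bounded inverse on all of $\mathbb R^n$ (Theorem 5.2).

The main new ingredient is a diffeomorphism that is easy to evaluate and whose zero is the end of an exponentially long line. Its registers follow the recursive halving of a line in [9]. Simulating gates by penalized extra variables is in the spirit of [8], but here the extra variables must create no critical point anywhere in space. We also borrow shifted-grid rounding [12], the diagonal scaling of Fisher and Fuller [10], and the degree reduction of Bass, Connell and Wright [3].

### 1.2 Organization

Section 2 fixes the definitions. Section 3 proves membership in UEOPL. Section 4 constructs the hard diffeomorphism, and Section 5 turns it into polynomial instances. Section 6 concludes. An approximation lemma is proved in the Appendix.

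## 2 Preliminaries

Vector norms are Euclidean unless indicated, matrix norms are operator norms, and $\sigma_{\min}$ is the least singular value. A constant is *effective* if it is a positive rational computable in polynomial time from the instance. Such a constant may be exponentially large or small. We fix the $C^2$ spline
$$\chi(t):=1-\tfrac16\sum_{i=0}^3(-1)^i\tbinom3i(3t-3-i)_+^3 .$$
It is nonincreasing, equals $1$ for $t\le1$, and equals $0$ for $t\ge2$.

**Fact 2.1 (Hadamard [11]).** If $F:\mathbb R^n\to\mathbb R^n$ is $C^1$ and $\sigma_{\min}(DF(x))\ge\sigma>0$ for all $x$, then $F$ is a diffeomorphism of $\mathbb R^n$. Consequently, (2) holds for all $x,x'$.

### 2.1 Kurdyka–Łojasiewicz Functions

A $C^1$ function $f$ with infimum $f^*$ is *globally KL* with exponent $\vartheta$ and constant $\tau$ if $(f(x)-f^*)^\vartheta\le\tau\|\nabla f(x)\|$ for all $x$.

**Proposition 2.2.** Under Assumption 1, $F$ has exactly one zero. If also
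$$\|DF(x)^{\top}F(x)\|\ge\sigma\|F(x)\|\qquad\text{for all }x\in\mathbb R^n, \tag{3}$$
then this zero is the only critical point of $f$, and $f$ is globally KL with $\vartheta=1-1/\delta$ and $\tau=1/(\sigma\delta^\vartheta)$.

*Proof.* By (2), $\mathcal L$ is compact and $DF$ is invertible in its interior. A minimizer of $\|F\|^2$ lies in that interior, so it is a zero of $F$. It is unique by (2). Where $F\ne0$, we have $\nabla f=\|F\|^{\delta-2}DF^\top F$, and (3) gives $\|\nabla f\|\ge\sigma(\delta f)^\vartheta$. ∎

### 2.2 The Class UEOPL

**Definition 2.3 (Unique End of Potential Line [9]).** An instance consists of Boolean circuits $S,P:\{0,1\}^m\to\{0,1\}^m$ and $V:\{0,1\}^m\to\{0,\dots,2^k-1\}$ with $P(0)=0\ne S(0)$ and $V(0)=0$. A string $v$ is a *vertex* if $S(v)\ne v$. An answer is one of the following:

- **(U1)** a string $v$ with $P(S(v))\ne v$;
- **(UV1)** a vertex $v$ with $P(S(v))=v$ and $V(S(v))\le V(v)$;
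- **(UV2)** a string $v\ne0$ with $S(P(v))\ne v$;
- **(UV3)** distinct vertices $v,v'$ with $V(v)=V(v')$ or $V(v)<V(v')<V(S(v))$.

The last three are *violations*. The class UEOPL consists of the search problems that reduce to this one in polynomial time. PromiseUEOPL is defined in the same way from the instances without violations. We call a reduction *promise-preserving* if it sends instances without violations to instances without violations.

**Definition 2.4 (The problem $\mathrm{Inv}_d$).** Given the data of Assumption 1(a), find a rational $x$ with $\|F(x)\|\le\varepsilon$, or a *violation*, meaning rational $x,x'\in\mathcal L$ for which (2) fails.

The instances without violations are exactly those satisfying Assumption 1(b) on rational points. The instances we construct from violation-free ones satisfy it on all of $\mathcal L$.

For hardness we use a normal form. A *line* consists of $T=2^k-1$, a string $u_0\in\{0,1\}^m$ with $2^m>2k$, and circuits $\mathsf C,\mathsf N$. Call $v$ *valid at time $t$* if $\mathsf C(t,v)=1$. We require that $u_0$ is valid at time $0$, and that $\mathsf N(t,v)$ is valid at time $t+1$ whenever $v$ is valid at time $t<T$. A *final string* is one valid at time $T$. A *collision* is a pair of different strings valid at the same time.

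**Lemma 2.5 (Normal form).** From an instance of Definition 2.3 one can construct in polynomial time a line whose final strings and collisions all yield answers. If the instance has no violation, the line has no collision.

*Proof.* Call a vertex $v$ terminal if $P(S(v))\ne v$, or $V(S(v))\le V(v)$, or $S(S(v))=S(v)$. In that case $v$ or $S(v)$ is an answer.

Declare a vertex $v$ valid at time $t$ if $V(v)\le t$ and either $v$ is terminal or $t<V(S(v))$. Let $u_0=0$. Let $\mathsf N(t,v)$ be $v$ if $v$ is valid at time $t+1$, and $S(v)$ otherwise. If $v$ is valid at $t$ but not at $t+1$, then $S(v)$ is a vertex of potential $t+1$, so it is valid at $t+1$. Pad the strings with zeros to get $2^m>2k$.

A final string is terminal. A collision contains a terminal vertex or satisfies (UV3).

If there is no violation, every vertex $v\ne0$ is the successor of the nonterminal vertex $P(v)$, which has smaller potential. Hence the vertices are $0,S(0),S^2(0),\dots$ up to the first terminal one, and their intervals of validity are disjoint. ∎

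## 3 Continuation as a Unique Line

The solutions of $F(x)=(1-s)F(x^0)$, $s\in[0,1]$, form a path that Newton's method can follow in both directions. To obtain a unique discrete line, we must give each point of the path a label that does not depend on how the point was approximated.

**Theorem 3.1 (Membership).** For every fixed $d$, $\mathrm{Inv}_d$ has a promise-preserving reduction to Unique End of Potential Line.

*Proof.* Each deduction below applies (2) only to pairs of rational points computed in polynomial time. If such an application fails, we have found a violation. We argue under the proviso that none fails.

Let $R\ge\max\{1,\|F(x^0)\|\}$ be effective. By (2), the points of $\mathcal L$ that we compute lie in the ball $\mathcal B$ of radius $(2R+1)/\sigma$ about $x^0$. Let $L\ge1$ be an effective bound on $\|DF\|$ and $\|D^2F\|$ within distance $2$ of $\mathcal B$. Put
$$h=\frac{\varepsilon\sigma^3}{360L^3n^3},\qquad \eta=\frac h{20n},\qquad T=\lceil R/h\rceil,\qquad b_t=\Big(1-\frac tT\Big)F(x^0).$$
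Call $p$ a *$t$-point* if $\|F(p)-b_t\|\le\sigma\eta$. By (2), any two $t$-points are within $2\eta$ of each other. Write $N_t(c)=c-DF(c)^{-1}(F(c)-b_t)$.

*Step 1. If $p$ is a $t'$-point, $|t-t'|\le1$ and $\|c-p\|\le nh$, then $N_t(c)$ is defined and is a $t$-point.*

We have $\|F(c)-b_t\|\le3Lnh\le1/2$. Suppose $\sigma_{\min}(DF(c))<\sigma/2$. Gaussian elimination on $DF(c)^\top DF(c)-\sigma^2I/4$ then gives a rational $v$ with $\|DF(c)v\|<\sigma\|v\|/2$. Scale it so that $\|v\|\le\sigma/(2L)$. Then
$$\|F(c+v)-F(c)\|<\tfrac34\sigma\|v\|\le\tfrac12,$$
so $c,c+v$ is a violation. Otherwise the Newton step has length at most $6Lnh/\sigma\le1$, and
$$\|F(N_t(c))-b_t\|\le18L^3n^2h^2/\sigma^2\le\sigma\eta .$$

*Step 2. Labels.* For $i=0,\dots,n$, let $\Gamma_i=h\big(\mathbb Z^n+\frac i{n+1}\mathbf 1\big)$. Call $(i,c)$ *$t$-admissible* if $c\in\Gamma_i\cap\mathcal B$, the point $N_t(c)$ is defined and is a $t$-point, and
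$$\|N_t(c)-c\|_\infty\le h/2-3\eta.$$

Let $p$ be any $t$-point. An admissible pair satisfies $\|p-c\|_\infty<h/2$, so $c$ is the point of $\Gamma_i$ nearest to $p$. Thus all admissible pairs occur among $n+1$ candidates computed from $p$.

At least one candidate is admissible. Indeed, each coordinate of $p$ is closer than $h/(2n+2)$ to a cell wall for at most one grid. Some grid therefore has a point $c$ with $\|p-c\|_\infty\le h/2-5\eta$. By Step 1, $N_t(c)$ is a $t$-point, so it lies within $2\eta$ of $p$.

Let $\operatorname{lab}_t(p)$ be the admissible candidate with least $i$. It does not depend on $p$. Call $(t,i,c)$ a *label* if $(i,c)$ is $t$-admissible and equals $\operatorname{lab}_t(N_t(c))$. This can be tested in polynomial time. Each $\operatorname{lab}_t(p)$ gives a label, and two labels with the same $t$ coincide.

*Step 3. The circuits.* Encode triples by strings of a fixed polynomial length, so that the label given by $\operatorname{lab}_0(x^0)$ is the zero string. On a label $(t,i,c)$, let $V=t$, and let $S$ and $P$ return the labels given by
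$$\operatorname{lab}_{t\pm1}\big(N_{t\pm1}(N_t(c))\big).$$
The exceptions are that $S$ returns $0$ when $t=T$, that $P$ returns its input when $t=0$, and that a failed computation returns $0$. Both circuits fix all strings that are not labels.

Every answer consists of labels. Under our proviso, $P(S(v))=v$ and $V(S(v))=t+1$ for $t<T$, while $S(P(v))=v$ for $t>0$, and each time has only one label. The only possible answer is then (U1) with $t=T$. It gives $\|F(N_T(c))\|\le\sigma\eta\le\varepsilon$. Any other answer makes one of the applications of (2) fail, and so yields a violation. ∎

## 4 A Diffeomorphism That Hides a Line

### 4.1 Construction

Let $u=(u_0,\dots,u_T)$ be any sequence in $\{0,1\}^m$, with $T=2^k-1$. Put $n=km$, and split $x\in\mathbb R^n$ into *registers* $x_0,\dots,x_{k-1}\in\mathbb R^m$. The registers act as the digits of a binary counter, where a digit is set when its register holds the appropriate string.

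Starting from $t_{k-1}=0$, define for $j=k-1,\dots,0$
$$w_j=u_{t_j+2^j},\qquad d_j=\|x_j-w_j\|^2,\qquad \beta_j=\mathbf 1[d_j<1/100],\qquad t_{j-1}=t_j+\beta_j2^j .$$
Also set
$$\omega_j=\chi(64d_j)-\chi(256d_j),\qquad o_j=\sum_{l>j}\omega_l .$$
We have $\omega_j\in[0,1]$. It equals $1$ for $d_j\in[1/128,1/64]$, and it vanishes for $d_j\le1/256$ and for $d_j\ge1/32$. Both $w_j$ and $o_j$ depend only on the registers above $j$.

Define $y=G_u(x)$, for $j=0,\dots,k-1$, by
$$y_j=x_j-s_jw_j,\qquad s_j=\chi\Big(2^{j+9}\Big(o_j+\sum_{l<j}\|y_l\|^2\Big)\Big). \tag{4}$$

**Lemma 4.1 (Properties of $G_u$).** There are an effective $K_1\ge1$ and a diagonal matrix $E\succeq I$ with effective entries, depending only on $k$ and $m$, such that the following hold.

**(a)** $G_u$ is a $C^2$ diffeomorphism of $\mathbb R^n$.

**(b)** $\|(DG_u(x)+\mu E)^{-1}\|\le K_1/(1+\mu)$ for all $x$ and all $\mu\ge0$. In particular, $G_u^{-1}$ is $K_1$-Lipschitz.

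**(c)** If $\|G_u(x)\|\le2^{-k-5}$, then $t_0+1=T$ and $\|x_0-u_T\|\le1/16$.

**(d)** If $s_j>0$ and $d_j\ge1/32$, then $\omega_l<1$ for every $l$, and $t_{-1}+1=t_j+2^j$.

*Proof.* (a) Regard $\Psi_j(x,y):=s_jw_j$ as a function of independent variables $x$ and $y$. If $d_l\ne1/100$ for all $l>j$, the strings entering $\Psi_j$ are locally constant. Otherwise take the largest $l$ with $d_l=1/100$. Then $\omega_l=1$ nearby, so $\Psi_j=0$ nearby. Hence $\Psi$ is $C^2$.

The block $\Psi_j$ involves only $x_l$ with $l>j$ and $y_l$ with $l<j$. So $y=x-\Psi(x,y)$ can be solved for $y$ in increasing order of $j$, and for $x$ in decreasing order. Both solution maps are $C^2$.

(b) The matrix $A=\partial_y\Psi$ is strictly block lower triangular, and $B=\partial_x\Psi$ is strictly block upper triangular. Each cutoff in the construction is constant unless the vectors inside it have norm at most $1$. Thus $\|A\|,\|B\|\le K_0$ for an effective $K_0\ge1$ depending only on $k,m$. Moreover, $DG_u=(I+A)^{-1}(I-B)$.

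Put $Q=(2K_0)^k$ and $\gamma=1/(4K_0Q)$. Let $E$ be $\gamma^{-2j}I$ on block $j$. With $\Theta=\mu E(I+\mu E)^{-1}$,
$$(I+A)(DG_u+\mu E)(I+\mu E)^{-1}=I-B(I-\Theta)+A\Theta . \tag{5}$$
Let $j^*$ be the least $j$ with $\mu\gamma^{-2j}>\gamma$, or $k-1$ if there is none. Form $\Theta'$ from $\Theta$ by replacing its blocks with $0$ for $j<j^*$ and with $I$ for $j>j^*$. Then $\|\Theta-\Theta'\|\le\gamma$.

The matrix $M=-B(I-\Theta')+A\Theta'$ maps block $l$ into blocks $j$ with $|j-j^*|>|l-j^*|$. Hence $M^k=0$ and $\|(I+M)^{-1}\|\le Q$. The right side of (5) differs from $I+M$ by at most $2K_0\gamma=1/(2Q)$, so its inverse has norm at most $2Q$. Take $K_1=2Q(1+K_0)$.

(c) Use downward induction on $j$. If $o_j=0$, then $s_j=1$, so $d_j=\|y_j\|^2\le1/256$. This gives $\beta_j=1$ and $\omega_j=0$. All digits are therefore set, and $w_0=u_T$.

(d) Since $s_j>0$,
$$o_j+\sum_{l<j}\|y_l\|^2<2^{-j-8}.$$
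Since $d_j\ge1/32$, we have $\beta_j=\omega_j=0$. For $l=j-1,\dots,0$ we obtain in turn $o_l=o_j$, $s_l=1$, $d_l=\|y_l\|^2\le1/256$, $\beta_l=1$ and $\omega_l=0$. Both claims follow. ∎

Part (d) is what makes $G_u$ easy to evaluate. Whenever (4) needs $w_j$, that string is either stored in register $j$ or is the successor of a known string.

### 4.2 Evaluation

Fix a line. Let $\bar x_j\in\{0,1\}^m$ be a nearest Boolean string to $x_j$, with ties broken by a fixed rule. A sequence $u$ starting at $u_0$ *agrees with the line at $x$* if, for the quantities of Section 4.1,

- $\mathsf C(t_j+2^j,\bar x_j)=1$ exactly when $\bar x_j=w_j$, for every $j$;
- $\mathsf N(t_{-1},u_{t_{-1}})=u_{t_{-1}+1}$ if $t_{-1}<T$.

If the line has no collision, its sequence of valid strings agrees with it everywhere.

**Lemma 4.2 (Two-point consistency).** Given rational $x,x'$, either a collision can be found in polynomial time, or some sequence $u$ agrees with the line at both $x$ and $x'$.

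*Proof.* Run the recursion for $t_j$ at $x$, setting $\beta_j=1$ exactly when $\mathsf C(t_j+2^j,\bar x_j)=1$ and $\|x_j-\bar x_j\|^2<1/100$. Record $(0,u_0)$ and each accepted pair $(t_j+2^j,\bar x_j)$. If $t_{-1}<T$, also record the successor of the pair recorded at time $t_{-1}$. Do the same at $x'$.

All recorded pairs are valid. If they contain no collision, let $u_t$ be the recorded string when there is one. For other $t$, choose a string different from all $2k$ strings $\bar x_j,\bar x_j'$. Downward induction shows that this sequence produces the same $t_j$, and agreement follows. ∎

Put $\psi(s)=8+(s-8)\chi(s/4)$ and $\zeta(t)=\psi(t^2)$. Then $\zeta(t)=t^2$ for $|t|\le2$, and $\zeta(t)\in[4,8]$ otherwise. A *program* is a list of functions of $x$, each of which is one of the following:

- $\zeta(x_{j,i})$ or $\zeta(x_{j,i}-1)$;
- a rational affine combination of earlier entries;
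- a product of two earlier entries;
- $\chi$ of an earlier entry.

**Lemma 4.3 (Exact evaluation).** From a line one can construct in polynomial time a program with output $g:\mathbb R^n\to[0,1]^n$, all of whose entries are bounded by an effective constant. It satisfies $x-g(x)=G_u(x)$ whenever $u$ agrees with the line at $x$.

*Proof.* Extend $\mathsf C$ and $\mathsf N$ to inputs in $[0,1]$ by using $1-p$ for negation and $pp'$ for conjunction. Define
$$\hat x_{j,i}=\chi\big(8(x_{j,i}-1)^2\big),\qquad \ell_j=\prod_i\big[\chi(16x_{j,i}^2)+\chi(16(x_{j,i}-1)^2)\big]\in[0,1].$$
If $\ell_j>0$, then $\hat x_j=\bar x_j$. If $\|x_j-\bar x_j\|\le1/4$, then $\ell_j=1$.

Start from $p_{k-1}=u_0$. For $j=k-1,\dots,0$ and $c\in\{32,64,128,256\}$, compute
$$e_j(c)=\ell_j\cdot\mathsf C\big((\hat\beta_{k-1},\dots,\hat\beta_{j+1},1,0,\dots,0),\hat x_j\big)\cdot\chi\big(c\|x_j-\hat x_j\|^2\big),$$
$$\hat\beta_j=e_j(128),\qquad \hat\omega_j=e_j(64)-e_j(256),\qquad p_{j-1}=\hat\beta_j\hat x_j+(1-\hat\beta_j)p_j .$$
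Then, for $j=0,\dots,k-1$, compute
$$\hat s_j=\chi\Big(2^{j+9}\Big(\sum_{l>j}\hat\omega_l+\sum_{l<j}\|x_l-g_l\|^2\Big)\Big),$$
$$g_j=\hat s_j\big[e_j(32)\,\hat x_j+(1-e_j(32))\,\mathsf N(\hat\beta,p_{-1})\big].$$
All these quantities have coordinates in $[0,1]$.

*Correctness.* Suppose $\hat\beta_l=\beta_l$ for all $l>j$. By agreement, $e_j(c)>0$ forces $\hat x_j=w_j$. Conversely, $d_j\le1/16$ makes the first two factors of $e_j(c)$ equal to $1$. Hence $e_j(c)=\chi(cd_j)$. It follows that $\hat\omega_j=\omega_j$, and that $\hat\beta_j=\beta_j$ unless $\omega_j=1$.

Let $l^*$ be the largest index with $\omega_{l^*}=1$, or $-1$ if there is none. For $j<l^*$ we have $\hat s_j=s_j=0$. For the other $j$ we prove $g_j=s_jw_j$ by upward induction. The induction hypothesis gives $\hat s_j=s_j$, so assume $s_j>0$.

If $d_j\le1/32$, the bracket in $g_j$ equals $\hat x_j=w_j$. Otherwise Lemma 4.1(d) gives $l^*=-1$. Then $\hat\beta=\beta$, $p_{-1}=u_{t_{-1}}$ and $\mathsf N(\hat\beta,p_{-1})=w_j$. Since $e_j(32)\hat x_j=e_j(32)w_j$, the bracket again equals $w_j$.

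*Access to $x$.* A coordinate $t$ of $x$ enters only through squares $(t-p)^2$ with $p\in[0,1]$. Each such square is one of several nonnegative summands inside some $\chi(c\,\cdot)$ with $c\ge8$. Replace it by
$$(1-p)\zeta(t)+p\,\zeta(t-1)-p(1-p).$$
For $t\in[-1,2]$ the two expressions are equal. For other $t$ both are at least $3/4$, so the cutoff vanishes in both cases. The result is a program with bounded entries and the same output. ∎

An *activation* is a smooth even function $\varsigma$ that is nonincreasing on $[0,\infty)$, has $\varsigma$ and $\varsigma'$ bounded, and has rational $\varsigma(0)$ and rational $\varsigma''(0)<0$. A *$\varsigma$-network* computes gate values $z_l=\varsigma(a_l)$, $l=1,\dots,q$, where $a_l$ is a rational affine function of $x,z_1,\dots,z_{l-1}$. Its output $\mathcal N(x)$ is a rational affine function of the gate values.

**Lemma 4.4 (Approximation).** Fix an activation $\varsigma$. For rational $\eta\in(0,1)$, one can construct a $\varsigma$-network with $\|\mathcal N-g\|\le\eta$ and $\|D\mathcal N-Dg\|\le\eta$ on all of $\mathbb R^n$. The time needed is polynomial in the size of the line and in $\log(1/\eta)$.

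The proof is in the Appendix.

## 5 Polynomial Instances

Throughout this section we start from the line of Lemma 2.5 and use Lemma 4.4 with
$$\eta=\min\{1/(4K_1),\,2^{-k-7}\}.$$

### 5.1 Quadratic Residuals

**Theorem 5.1 (Completeness under the global KL property).** For every fixed $d\ge2$, $\mathrm{Inv}_d$ is UEOPL-complete under promise-preserving reductions. The hardness reduction sends every instance without violations to a quadratic map satisfying Assumption 1 and (3).

*Proof.* Membership is Theorem 3.1.

*The map.* Take $\varsigma(a)=1/(1+a^2)=\operatorname{Re}\frac1{1-\mathrm ia}$. Introduce a variable $z_l\in\mathbb C\cong\mathbb R^2$ for each gate, and let $\operatorname{Re}z_l$ stand for the gate value. An initial gate with $a_1=0$ has value $1$ and supplies all constants. We may therefore assume that the forms $a_l$ and the output $Oz$ are real-linear. For $\xi=(x,z)$, put
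$$r_l=(1-\mathrm ia_l)z_l-1,\qquad H=x-Oz,\qquad F(\xi)=(H,\Lambda r).$$
This is a quadratic self-map of $\mathbb R^{n+2q}$.

Since $|1-\mathrm ia_l|\ge1$, the recursion $z_l=(1+r_l)/(1-\mathrm ia_l)$ defines $z=Z(x,r)$ everywhere. Thus $(x,r)$ is a global coordinate system, and $OZ(x,0)=\mathcal N(x)$. By the chain rule, an effective $K_2\ge1$ bounds $\|O\|$ and the first two derivatives of $Z$ and $OZ$, for all $x$ and all $\|r\|\le5\sqrt q$. Set
$$\bar r=\frac\eta{K_2},\qquad \Lambda=\frac{10K_2^2(n+q)}{\bar r},\qquad \sigma=\frac1{20K_1K_2^2},\qquad\varepsilon=\eta .$$
For $\|r\|\le\bar r$ we can write
$$H=x-g(x)-e(x,r),\qquad \|e\|\le2\eta,\quad\|\partial_xe\|\le\frac1{2K_1},\quad\|\partial_re\|\le K_2 . \tag{6}$$

Evaluating the gates at $x=0$ with polynomially many bits gives a rational starting point $\xi^0$ with $\Lambda\|r\|\le1$. Then $\|F(\xi^0)\|\le\sqrt n+2$, so $\mathcal L\subset\{\|r\|\le\bar r\}$.

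*Violations.* Let $\xi,\xi'$ have $\|r\|,\|r'\|\le\bar r$, and suppose some $u$ agrees with the line at $x$ and $x'$. By (6) and Lemmas 4.1(b) and 4.3,
$$\|H(\xi)-H(\xi')\|\ge\frac{\|x-x'\|}{2K_1}-K_2\|r-r'\| .$$
With $\Delta=\|F(\xi)-F(\xi')\|$, this gives
$$\|r-r'\|\le\Delta,\qquad \|x-x'\|\le4K_1K_2\Delta,\qquad \|z-z'\|\le5K_1K_2^2\Delta.$$
Hence (2) holds for this pair. By Lemma 4.2, every violation yields a collision. If the line has no collision, (2) holds throughout $\{\|r\|\le\bar r\}$.

*Solutions.* Let $\|F(\xi)\|\le\varepsilon$. Lemma 4.2 gives a collision or a sequence $u$ that agrees with the line at $x$. In the second case, (6) gives $\|G_u(x)\|\le3\eta\le2^{-k-5}$. By Lemma 4.1(c) and agreement, $\bar x_0$ is a final string. This proves hardness.

*Inequality (3).* Assume that the line has no collision. There are three cases.

(i) If $\|r\|<\bar r$, then (2) holds near $\xi$. So $\sigma_{\min}(DF(\xi))\ge\sigma$, which implies (3).

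(ii) Suppose $\|F(\xi)\|\ge5\Lambda\sqrt q$. Linearity of $H$ and of the $a_l$ gives $DH(\xi)\xi=H$ and $Dr_l(\xi)\xi=2r_l+2-z_l$. Since $|z_l|\le1+|r_l|$,
$$\operatorname{Re}\big[\overline{r_l}\,(2r_l+2-z_l)\big]\ge|r_l|^2-3|r_l|\ge\tfrac12|r_l|^2-\tfrac92 .$$
Therefore
$$\langle DF^\top F,\xi\rangle\ge\tfrac12\|F\|^2-\tfrac92q\Lambda^2\ge\tfrac14\|F\|^2 .$$
Also $\|z\|\le\sqrt q+\|r\|\le2\|F\|$ and $\|x\|\le\|H\|+K_2\|z\|$, so $\|\xi\|\le5K_2\|F\|$. Hence $\|DF^\top F\|\ge\|F\|/(20K_2)$.

(iii) In the remaining case, $\|F\|<5\Lambda\sqrt q$ and $\bar r\le\|r\|\le5\sqrt q$. The $z$-component of $DF^\top F$ is $\Lambda^2(\partial_zr)^\top r-O^\top H$. Since $(\partial_zr)^{-1}=\partial_rZ$, its norm is at least
$$\Lambda^2\bar r/K_2-5K_2\Lambda\sqrt q\ \ge\ 5\Lambda\sqrt q\ \ge\ \|F\|. \qquad ∎$$

### 5.2 Polynomial Diffeomorphisms

The quadratic map above may have a singular Jacobian where the gate equations are badly violated. To prevent this, we add a diagonal term that grows with the gate residuals. Lemma 4.1(b) shows that no size of this term can create a singularity.

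**Theorem 5.2 (Completeness of global inversion).** Under Assumption 1, finding $x$ with $\|F(x)\|\le\varepsilon$ is PromiseUEOPL-complete for each of the following classes:

**(a)** maps of degree at most $21$ with $\sigma_{\min}(DF)\ge\sigma$ on the whole space;

**(b)** maps of degree at most $3$ that are diffeomorphisms of the whole space.

*Proof.* By Theorem 3.1, only hardness remains. Let the line have no collision, and write $G=G_u=\mathrm{id}-g$ for its sequence $u$ of valid strings.

(a) Let $\kappa$ be the inverse of $t\mapsto t^3+t$. It is odd, $\kappa'$ and $\kappa''$ are bounded, and $\kappa'$ decreases on $[0,\infty)$. Hence $\varsigma(a)=\kappa(a+2)-\kappa(a-2)$ is an activation, with $\varsigma(0)=2$ and $\varsigma''(0)=-3/16$.

Rewrite the network of Lemma 4.4 with real gates $z_l=\kappa(a_l)$ and affine output $O(z)$. Put $r_l=z_l^3+z_l-a_l$. Again $(x,r)$ is a global coordinate system, now with $z_l=Z_l(x,r)=\kappa(a_l+r_l)$. An effective $K_2\ge1$ bounds the first two derivatives of $Z$ and $O(Z)$, this time for all $(x,r)$. Define
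$$\Lambda=2K_1K_2,\qquad\mu=\Lambda^2\|r\|^2,\qquad H=x-O(z)+\mu Ex,\qquad F_0(x,z)=(H,r).$$
The map $F_0$ has degree $7$. In the coordinates $(x,r)$, using $2\Lambda\|r\|\le1+\mu$,
$$\|\partial_xH-(DG+\mu E)\|\le\eta+K_2\|r\|\le\frac{1+\mu}{2K_1}.$$
Lemma 4.1(b) now gives $\|(\partial_xH)^{-1}\|\le2K_1/(1+\mu)$ everywhere. Moreover,
$$\|\partial_rH\|\le K_2+\Lambda(1+\mu)\|E\|\,\|x\|,\qquad \|x\|\le\|H\|+\sqrt n+1+K_2\|r\| .$$
Invert the block triangular Jacobian of $(H,r)$ and return to the coordinates $(x,z)$. For an effective $K_3\ge1$, this yields
$$\|(DF_0)^{-1}\|\le K_3(1+\|F_0\|). \tag{7}$$

Let $F=(1+\|F_0\|^2)F_0$, which has degree $21$. Its Jacobian is
$$DF=\big[(1+\|F_0\|^2)I+2F_0F_0^\top\big]DF_0.$$
By (7), $\sigma_{\min}(DF)\ge\sigma:=1/(2K_3)$ everywhere. Fact 2.1 gives Assumption 1 with starting point $0$, and shows that $F$, hence also $F_0$, is a diffeomorphism.

Finally,
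$$\|G(x)\|\le\|H\|+\eta+K_2\|r\|+\mu\|E\|\,\|x\| .$$
So there is an effective $\varepsilon_0\le1$ such that $\|F_0\|\le\varepsilon_0$ implies $\|G(x)\|\le2\eta$, and then $\bar x_0=u_T$. Since $\|F_0\|\le\|F\|$, we may take $\varepsilon=\varepsilon_0$.

(b) We apply the degree reduction of [3] to $F_0$. Suppose a polynomial diffeomorphism $\Phi(\xi)$ has degree $D\ge4$. Write each term of degree $D$ as a product $ab$, with $\deg a=2$ and $\deg b=D-2$. For each such term, introduce variables $p,p'$, append the components $p+a$ and $p'+b$, and subtract $(p+a)(p'+b)$ from the component containing the term.

The new map has degree at most $D-1$. It has the form $\mathcal A\circ(\Phi\times\mathrm{id})\circ\mathcal A'$. Here $\mathcal A'$ adds $a$ and $b$ to the new variables, and $\mathcal A$ subtracts the products of the new components. Both are polynomial automorphisms with explicit inverses of bounded degree.

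Four rounds produce a cubic diffeomorphism $F_1$ of polynomial size. By (7), $F_1^{-1}$ has an effective Lipschitz constant on the ball of radius $\|F_1(0)\|+1$. This gives Assumption 1. Each $\mathcal A^{-1}$ at most doubles norms on the unit ball, and each $\mathcal A'$ keeps the old variables. Thus $\|F_1\|\le\varepsilon_0/16$ implies $\|F_0\|\le\varepsilon_0$, which reveals $u_T$. ∎

### 5.3 Consequences for KL Minimization

**Corollary 5.3 (Every KL exponent).** Fix $\vartheta\in(0,1)$ and put $\delta=1/(1-\vartheta)$. The following statements are equivalent.

**(a)** Problem (1) is solvable in polynomial time for quadratic $F$ satisfying Assumption 1 and (3). These objectives have one critical point and are globally KL with exponent $\vartheta$.

**(b)** Problem (1) is solvable in polynomial time under Assumption 1, for every fixed $d$.

**(c)** Every problem in PromiseUEOPL is solvable in polynomial time.

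They imply polynomial-time algorithms for P-matrix linear complementarity problems and for simple stochastic games. They are false if subexponentially secure indistinguishability obfuscation and injective one-way functions exist.

*Proof.* The equivalence follows from Proposition 2.2 and Theorems 3.1 and 5.1. The two named problems lie in PromiseUEOPL [9]. Under the stated cryptographic assumptions, Sink-of-Verifiable-Line has no polynomial-time algorithm [5]. After repeating its last string up to a time $2^k-1$, that problem asks for the final string of a line without collisions. The reduction in Theorem 5.1 therefore applies to it. ∎

**Remark 5.4 (High-order proximal steps).** The high-order proximal-point method in [2] is based on subproblems of the form $\min_x f(x)+\frac1\delta\|x-x^0\|^\delta$. Solving a single such subproblem to additive error $1$ is PromiseUEOPL-hard, even for globally KL objectives with $\tau\le1$.

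To see this, replace the quadratic map $F$ of Theorem 5.1 by $\lambda F$ with $\lambda\ge1/\sigma$. Comparing an approximate solution $x$ with the zero $x^*$ of $F$ gives
$$\lambda\|F(x)\|\le\|x^*-x^0\|+2\le\|F(x^0)\|/\sigma+2 .$$
A sufficiently large effective $\lambda$ makes $\|F(x)\|\le\varepsilon$.

## 6 Concluding Remarks

For nondegenerate polynomial residuals, a global KL inequality leads to a polynomial-time algorithm exactly when all of PromiseUEOPL is tractable. Knowing the coefficients, the optimal value and the KL constants does not change this, and neither does uniqueness of the critical point.

The hardness results extend to any larger class of globally KL objectives, but the membership proof uses the residual map. We do not know whether minimizing an arbitrary globally KL polynomial lies in PromiseUEOPL. We also leave open the least degree possible in Theorem 5.2(a), and the complexity of inverting quadratic diffeomorphisms of $\mathbb R^n$.

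## Appendix

**Proof of Lemma 4.4.**

*Substitution.* Consider a program of length $N$ whose entries and coefficients are bounded by $W\ge1$. Replace each nonlinear operation by a function that is $\eta'$-close to it in $C^1$. Closeness is required on $\mathbb R$ for $\zeta$, and on arguments of size at most $W+1$ for the other operations. On these sets, the exact operations have first and second derivatives of size $O(W)$.

Let $M=cNW$ for a large absolute constant $c$, and suppose $\eta'M^{2N}\le1$. By induction and the chain rule, the $l$-th entry has gradient of norm at most $M^l$. It changes by at most $\eta'M^l$ in value and $\eta'M^{2l}$ in gradient. The same estimate holds for programs that read a bounded real input directly.

It therefore suffices to approximate each operation by a network whose size and bit length are polynomial in $\log(W/\eta')$.

*Products.* For $X\ge1$, put
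$$\operatorname{sq}_X(t)=2X^2\,\frac{\varsigma(t/X)-\varsigma(0)}{\varsigma''(0)} .$$
For $|t|\le X$, Taylor's formula gives
$$|\operatorname{sq}_X(t)-t^2|=O(t^4/X^2),\qquad |\operatorname{sq}_X'(t)-2t|=O(|t|^3/X^2).$$
Products follow from $4ab=(a+b)^2-(a-b)^2$.

*The spline $\chi$.* By scaling and the identity $2t_+^3=t^3+|t|^3$, it is enough to approximate $|t|^3$ on $[-1,1]$. We use the Newton–Schulz iteration
$$p_0(t)=t,\qquad p_{i+1}=(3p_i-p_i^3)/2.$$
Each $p_i$ is odd. On $[0,1]$ it is increasing and concave, with values in $[0,1]$. For $t\in(0,1]$,
$$\frac{1-p_{i+1}}{p_{i+1}}=\frac{1-p_i}{p_i}\cdot\frac{2-p_i-p_i^2}{3-p_i^2}\le\frac23\cdot\frac{1-p_i}{p_i}.$$
Hence $t(1-p_i(t))\le(2/3)^i$. By concavity,
$$p_i'(t)\le\frac{2\,(1-p_i(t/2))}{t}\le\frac{4\,(2/3)^i}{t^2}.$$
So $t^3p_i(t)$ and its derivative are within $7(2/3)^i$ of $|t|^3$ and its derivative. This polynomial is computed with $O(i)$ products of bounded numbers, and the substitution estimate turns it into a network.

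*The function $\zeta$.* The function $\operatorname{sq}_X$ is nondecreasing in $|t|$, and $\operatorname{sq}_X(3)>8$ for large $X$. Thus $\psi\circ\operatorname{sq}_X=\zeta=8$ for $|t|\ge3$. On $[-3,3]$ the two functions differ by $O(X^{-2})$ in $C^1$. Both $\operatorname{sq}_X$ and its derivative are $O(X^2)$ on $\mathbb R$. It remains to approximate $\psi$ on this bounded range, to accuracy a small multiple of $\eta'/X^2$, which the two preceding constructions do. ∎
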